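\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand\labelenumi{(\roman{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\exE}{\bar E}
\newcommand{\rin}{\operatorname{in}}
\newcommand{\rout}{\operatorname{out}}

\title{Approximate Multi-Source Multi-Sink Nash Flows Over Time\\ with Waiting in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sering and Skutella proved that Nash flows over time exist in networks with several sources and several sinks with demands, and they construct them phase by phase from thin flows. Even with one source and one sink, the number of phases can be exponential or infinite. We give a fully polynomial-time approximation scheme for their setting, in which particles may wait at nodes and in front of the sources. For an arbitrary network, a finite amount of flow, and piecewise constant demands, it finds a flow over time that meets the demands exactly and in which every particle arrives within a factor $1+\eps$, plus an additive error $\eta$, of its best response. The running time is $1/\eps$ times a polynomial in the encoding length of the instance, $\eps$, and $\eta$. If all cycles have positive transit time, a limit of the construction is an exact Nash flow without waiting, for arbitrary measurable demands. For acyclic networks with one sink, a second polynomial algorithm avoids waiting and gives the same guarantee at the sink to all but an $\eps$-fraction of the flow.
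\end{abstract}

\section{Introduction}

Traffic forecasts rest on the assumption that road users pick routes that are fast given the choices of everybody else. For static models, such equilibria can usually be found by convex optimization. Once congestion changes over time, the delay on a road depends on the moment at which it is reached, and a small change early in a journey can have a large effect later on. We ask whether equilibria of this kind can still be computed efficiently, at least approximately.

\subparagraph{Flows over time.}
Ford and Fulkerson~\cite{FF58} added transit times to network flows and reduced the maximum flow over time problem to a static one. Supplies and demands at several terminals are much harder to handle, but Hoppe and Tardos~\cite{HT00} obtained a polynomial algorithm for them as well. For several harder variants there are approximation schemes based on coarse time-expanded networks~\cite{FS07}. All these algorithms optimize a global objective and do not take the interests of single particles into account.

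\subparagraph{Nash equilibria for the deterministic queuing model.}
In the deterministic queuing model, flow in excess of the capacity of an arc forms a first-in-first-out queue. For one source and one sink, Koch and Skutella~\cite{KS11} described equilibria as sequences of phases, each governed by a static \emph{thin flow with resetting}. Cominetti, Correa, and Larr\'e~\cite{CCL15} proved that thin flows exist, and Olver, Sering, and Vargas Koch~\cite{OSV26} that equilibrium arrival times are unique. Sering and Skutella~\cite{SS18} carried the construction over to particles that queue in front of several sources and are divided among several sinks according to fixed demands. Their main theorem yields an exact equilibrium. Its proof uses a fixed point for every phase and passes to a limit whenever phases accumulate, so it gives no bound on the running time.

Thin flows have since become tractable, first in series-parallel networks~\cite{Kaiser22} and very recently in general, through a reduction to linear exchange markets~\cite{CCC26}. As pointed out in~\cite{CCC26}, this does not give a polynomial algorithm for equilibria, because the number of phases can be exponential~\cite{CCO22} or even infinite~\cite{MOY26}. It is therefore natural to turn to approximate equilibria. Olver, Sering, and Vargas Koch~\cite{OSV23} define them for particles that may wait at nodes, and prove that with one source and one sink they converge to the exact equilibrium. On the computational side, equilibria of packet models can be built one packet at a time~\cite{CCCW17}, so the effort grows with the amount of flow. Akamatsu~\cite{Aka01} treats one origin and many destinations by splitting the problem by departure time and applying Newton's method to the resulting complementarity problems. We know of no published polynomial bound for approximating Nash flows over time in general networks, even with a single source and sink.

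\subparagraph{Our contribution.}
We make the theorem of Sering and Skutella algorithmic. Our main result, Theorem~\ref{thm:main}, is a fully polynomial-time approximation scheme for the first $\Phi$ units of flow, where $\Phi$ is given in binary and waiting is allowed as in~\cite{OSV23}. Every particle leaves every node of its route by time $(1+\eps)\ell+\eta$, where $\ell$ is the earliest time at which it could reach that node by any deviation. The network is arbitrary, and the demands may be any piecewise constant function of the particle. The running time is nearly linear in $1/\eps$ and polynomial in $\log(1/\eta)$ and the input length, whatever the number of phases of the exact equilibrium.

Two further results complement this. If cycles have positive transit time, a limit of our construction is an exact Nash flow without waiting for any measurable demands (Theorem~\ref{thm:exact}). This extends the existence statement of~\cite{SS18} and needs no fixed-point theorem. For a single source, existence with varying demands is already covered by the non-constructive result in~\cite{CCL15}. Finally, in acyclic networks with several sources and one sink, waiting can be avoided in polynomial time if an $\eps$-fraction of the flow is exempt from the guarantee (Theorem~\ref{thm:acyclic}).

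We do not use thin flows. We route consecutive batches of particles, as is done in~\cite{Aka01}. Within a batch, node labels only rise, like the prices in ascending algorithms for markets~\cite{DM15}, and the unrouted flow is halved repeatedly, in the spirit of scaling~\cite{EK72}. The new ingredient is an invariant which ensures that every gap opened in front of a node can later be filled with flow that has somewhere to go.

\subparagraph{Outline.}
Section~\ref{sec:settings} explains informally which approximation we aim for and why it is delicate. Section~\ref{sec:dynamics} contains the definitions. In Section~\ref{sec:batch} we route one batch, and in Section~\ref{sec:demands} we combine batches to approximate and exact equilibria. Section~\ref{sec:acyclic} deals with acyclic networks without waiting.

\section{Settings for Approximate Equilibria}\label{sec:settings}

In the game of~\cite{SS18}, all particles are present at time $0$ and are ordered by priority. Each may use any source, and its cost is its arrival time. We call a flow approximately stable if no particle can lower this cost by much, given the queues that the flow really produces. This is a statement about incentives. It does not say that the arrival times are close to those of the exact equilibrium.

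The obstacle to a plain discretization is overtaking. If flow enters an arc of capacity $\nu$ at rate $\kappa\nu$, a head start of $\Delta$ at its tail is worth $\kappa\Delta$ at its head. Along a path these factors multiply, so timing errors can be amplified exponentially. On the other hand, we can afford only polynomially many steps. We therefore tolerate large errors \emph{within} a batch, but make the errors \emph{between} batches exponentially small. A particle can then gain by overtaking its own batch, but it gains almost nothing against earlier ones.

To achieve this we let particles wait, as in~\cite{OSV23}. They may pause at a node, and in front of a source they may let particles of lower priority pass. Waiting flow blocks nobody. A deviating particle need not wait, may take any path, and may claim at any source the place of any particle of lower priority.

\section{Flow Dynamics}\label{sec:dynamics}

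Let $G=(V,E)$ be a directed graph without loops on $n$ nodes, with transit times $\tau_e\ge0$ and capacities $\nu_e>0$. There are sources $s_i\in V$ with inflow rates $r_i>0$ and a set of sinks in $V$. Every node is reachable from a source. We add a node $s\notin V$ and, for each $i$, an arc $ss_i$ with transit time $0$ and capacity $r_i$, called a \emph{gate}. Let $\exE$ be the set of all arcs including the gates, $m:=|\exE|$, and $N:=\sum_{e\in\exE}\nu_e$. The sets $\delta^-(v)$ and $\delta^+(v)$ of entering and leaving arcs refer to $\exE$. We write $x(A):=\sum_{a\in A}x_a$ and $y^+:=\max\{y,0\}$. By changing the unit of flow we assume that all capacities are at least $1$, and that they are integers if the data are rational.

\subparagraph{Schedules.}
The particles are the numbers $\phi\in[0,\Phi]$, and smaller numbers have priority. The \emph{demands} are a measurable function $d\colon[0,\Phi]\to\R^V_{\ge0}$ that is supported on the sinks and satisfies $\sum_v d_v(\phi)=1$. Particle $\phi$ consists of \emph{parts} $(\phi,\omega)$, $\omega\in[0,1]$, of which a fraction $d_t(\phi)$ has destination $t$. In~\cite{SS18}, $d$ is constant and $\Phi=\infty$. Unless stated otherwise, our $\Phi$ is finite. Statements about all parts are meant up to a null set.

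A \emph{schedule} assigns to every part, in a measurable way, a path from $s$ to its destination, a time at which it passes the gate of this path, and times at which it enters the other arcs. Flow must pass gate $ss_i$ at a rate of at most $r_i$, and it must enter each $e\in E$ at a bounded rate. If $F_e^+(\theta)$ is the amount that has entered $e\in E$ by time $\theta$, then flow entering at time $\theta$ exits at time
\begin{equation}\label{eq:exit}
T_e(\theta):=\tau_e+\max_{0\le\vartheta\le\theta}\Big(\vartheta+\frac{F_e^+(\theta)-F_e^+(\vartheta)}{\nu_e}\Big).
\end{equation}
This is the usual closed form of the queue dynamics; see, e.g., \cite{OSV23}. The cumulative outflow satisfies $F_e^-(T_e(\theta))=F_e^+(\theta)$. We require that no part enters an arc before it has left the previous arc or passed the gate. A schedule is \emph{wait-free} if every gate is passed at full rate from time $0$ on, in order of priority, and every arc is entered immediately on arrival.

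\subparagraph{Earliest arrival times.}
Let $T_i(\phi)$ be the largest $\theta$ such that particles in $[0,\phi]$ occupy the full rate of gate $ss_i$ throughout $[0,\theta]$. From this time on, $\phi$ can claim the gate. The \emph{earliest arrival time} of $\phi$ at $v\in V$ is
\[
\ell_v(\phi):=\min\, T_{e_k}\circ\dots\circ T_{e_1}\circ T_i(\phi),
\]
where the minimum ranges over all sources $s_i$ and all $s_i$-$v$-paths $(e_1,\dots,e_k)$. Since exit times are nondecreasing, a deviating particle cannot do better by waiting. [See Lemma~\ref{lem:exit} in \ref{ap:exit}.]

\begin{definition}[Approximate Nash flow over time]\label{def:nash}
A schedule is an \emph{$(\eps,\eta)$-Nash flow over time with demands $d$} if every part of every particle $\phi$ leaves each node $v\in V$ of its path, or reaches it in the case of its destination, no later than $(1+\eps)\ell_v(\phi)+\eta$. A wait-free $(0,0)$-Nash flow is called a \emph{Nash flow over time with demands $d$}.
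\end{definition}

For $\eps=0$ this is the multi-terminal analogue of the strict $\eta$-equilibria of~\cite{OSV23}. Throughout, we use the constants
\[
R:=32nN\qquad\text{and}\qquad \Lambda:=n\big(\max_e\tau_e+2\Phi+2\big).
\]
In every schedule $\ell_v(\phi)\le\Lambda$, since a gate or a queue delays a particle by at most $\Phi$.

\section{Routing a Batch of Particles}\label{sec:batch}

A \emph{batch} is an interval of particles. In this section we fix an upper bound $K$ on the number of batches, an integer $J\ge0$, and a rounding unit $\zeta$, such that
\begin{equation}\label{eq:param}
\xi:=\Phi2^{-J},\qquad \sigma:=2K\xi\le1,\qquad 0\le\zeta\le\xi/R .
\end{equation}
If $\zeta=0$, nothing is rounded.

\subparagraph{States and operations.}
A \emph{state} $(L,c,b)$ consists of labels $L\in\R_{\ge0}^V$, with $L_s:=0$, numbers $0\le c_e\le L_w$ for all $e=vw\in\exE$, and outstanding demands $b\in\R^V_{\ge0}$. The label $L_v$ is the time at which the next portion of flow will leave $v$. Arc $e$ is reserved for earlier flow until time $c_e$. For $e=vw$ we set
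\[
a_e:=\max\{c_e,\,L_v+\tau_e\}\qquad\text{and}\qquad u_e:=\nu_e\,(L_w-a_e)^+ .
\]
We call $u_e$ the \emph{room} of $e$. It is the amount of flow that can leave $v$ at time $L_v$ and be at $w$ by time $L_w$. Labels strictly increase along arcs with positive room, so these arcs form an acyclic graph.

A state is \emph{closed} if $b=0$, if $c_e=L_w$ for all $e=vw$, and if some spanning arborescence rooted at $s$ consists of arcs with $L_v+\tau_e\le L_w$. In a closed state all rooms are zero. We start in the closed state whose labels are the distances from $s$ with respect to $\tau$. Apart from adding the demands of a new batch to $b$, we use three operations.
\begin{description}
\item[Raise.] Increase some of the labels of $V$.
\item[Dispatch.] Take a static flow $0\le x\le u$ from $s$ whose excess $\beta_v:=x(\delta^-(v))-x(\delta^+(v))$ lies in $[0,b_v]$ for all $v\in V$. Replace $c_e$ by $\min\{L_w,\,a_e+x_e/\nu_e\}$ and $b$ by $b-\beta$. Then raise each label $L_v$, $v\in V$, by at least $x(\delta^-(v))/R$.
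\item[Reset.] Replace $c_e$ by $L_w$ for all $e=vw$. This is allowed only if $L_w\le a_e+2\xi$ for all $e=vw$, and at most $K$ times.
\end{description}

A dispatch schedules, for every sink $t$, the next $\beta_t$ units of flow with destination $t$ in order of priority. We decompose $x$ into paths and split each of these particles over the paths ending in $t$, in proportion to their values. Consider a part at relative position $\lambda\in[0,1]$ within the $\beta_t$ units. It passes its gate $e$ at time $(X_e+\lambda x_e)/\nu_e$, where $X_e$ is the amount dispatched through $e$ earlier. It enters every other arc $e=vw$ of its path at time $L_v+\lambda x_e/R$, with the labels from before the dispatch.

The numbers $a_e$ keep track of the true queues. Let $\theta_e:=T_e(L_v)$ for $e=vw\in E$, and $\theta_e:=X_e/\nu_e$ for a gate.

\begin{lemma}\label{lem:plan}
Every sequence of operations defines a schedule for the dispatched flow, with arc inflow rates at most $R$. A part leaves each node $v$ of its path, or reaches it in the case of its destination, no later than the value of $L_v$ at the end of its dispatch. After every operation, each gate $e$ is fully occupied during $[0,\theta_e]$, the values $T_e(L_v)$ are unaffected by later operations, and
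\begin{equation}\label{eq:track}
a_e-\sigma\le\theta_e\le a_e\qquad\text{for all }e\in\exE .
\end{equation}
\end{lemma}

Raises and dispatches change $a_e$ and $\theta_e$ by the same rule, so only resets cause an error. [Proof in \ref{ap:plan}.]

\subparagraph{Safe states.}
Unused room is what allows a later particle to overtake, so all room that we create must eventually be used up. For $v\in V$ let
\[
\rin(v):=u(\delta^-(v))\qquad\text{and}\qquad\rout(v):=u(\delta^+(v))+b_v .
\]
For $g\ge0$, a state is \emph{$g$-safe} if $\rin(v)\le(\rout(v)-g)^+$ for all $v\in V$. In a safe state, whatever fits into a node can be passed on. Consequently no room exceeds the outstanding demand $b(V)$. [See Lemma~\ref{lem:room} in \ref{ap:room}.] It thus suffices to drive $b(V)$ down while staying safe.

\subparagraph{Halving the outstanding demand.}
A \emph{stage} has a parameter $H\in[2\xi,\Phi]$. We put $\gamma:=H/(16n)$ and $\mu:=\gamma/(\Lambda+1)$. The stage consists of $16m$ \emph{rounds} followed by one dispatch.

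In a round we look for label increments $p\in\R^V_{\ge0}$, with $p_s:=0$. For $e=vw$ let $\kappa_e(y):=\min\{2H,\,\nu_e(y-c_e)\}$ and
\begin{align*}
A_e(p)&:=\min\big\{\kappa_e(L_w),\ \nu_e(L_w+p_w-L_v-p_v-\tau_e)^+\big\},\\
B_e(p)&:=\kappa_e(L_w+p_w)-\kappa_e(L_w).
\end{align*}
As we shall see, the new room lies between $A_e$ and $A_e+B_e$. We use the upper estimate at the head and the lower estimate at the tail, and define
\[
\Gamma_v(p):=\sum_{e\in\delta^-(v)}\big(A_e(p)+B_e(p)\big)-\sum_{e\in\delta^+(v)}A_e(p)-b_v+2\gamma+\mu p_v\qquad\text{for } v\in V.
\]
Here $A_e$ is a continuous nondecreasing function of $p_w-p_v$, and $B_e$ is one of $p_w$. Hence $\Gamma$ is the gradient of a $\mu$-strongly convex, piecewise quadratic function. Its minimizer over $\R^V_{\ge0}$ is the unique solution of
\begin{equation}\label{eq:round}
p\ge0,\qquad\Gamma(p)\ge0,\qquad p_v\,\Gamma_v(p)=0\quad\text{for all }v\in V.
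\end{equation}
The round computes this $p$, rounds it down to multiples of $\zeta$, and raises the labels by the result.

After the last round we define a static flow $x^*$ by $x_e^*:=u_e$ on the gates and, going through $V$ in order of increasing labels,
\begin{equation}\label{eq:push}
x^*_e:=\frac{u_e}{\max\{\gamma,\rout(v)\}}\cdot x^*(\delta^-(v))\qquad\text{for }e\in\delta^+(v).
\end{equation}
We decompose $x^*$ into at most $m+n\le2m$ paths and round their values down to multiples of $\zeta$. We dispatch the resulting flow $x$, raising each $L_v$ by exactly $x(\delta^-(v))/R$.

\begin{lemma}\label{lem:stage}
If a stage starts in a $2\gamma$-safe state with $b(V)\le H$, then its dispatch is admissible, and it ends in a $\gamma$-safe state with $b(V)\le H/2$.
\end{lemma}

The gap between the two estimates is $B_e$, and over all rounds these gaps add up to at most $2H$ per arc. In some round they are therefore small, and then the rooms of the gates cover most of the demand. [Proof in \ref{ap:stage}.]

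\subparagraph{Completing a batch.}
Suppose that the particles in $[0,\phi]$ have been dispatched and the state is closed. To route the batch $(\phi,\phi+h]$ we set $b:=\int_\phi^{\phi+h}d(\varphi)\,\mathrm d\varphi$ and run $J$ stages with $H=\Phi,\Phi/2,\dots,2\xi$. At most $\xi$ units remain, and we send them off in a \emph{closing step}. Let $L'$ be the earliest arrival times from $s$, starting at time $0$, if entering $e$ at time $\theta$ means leaving it at time $\max\{c_e,\theta+\tau_e\}+\xi$. Dijkstra's algorithm finds $L'$ together with a spanning arborescence of fastest paths. We raise the labels to $L'$, dispatch all of $b$ along the arborescence while raising every label of $V$ by $\xi$, and reset.

\begin{lemma}\label{lem:batch}
All operations of a batch are admissible, and the batch ends in a closed state with labels at most $\Lambda$. If $h=0$, no label grows by more than $(n+1)\xi$.
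\end{lemma}

[Proof in \ref{ap:batch}.]

\section{Nash Flows over Time with Demands}\label{sec:demands}

Closed states are barriers that later particles can hardly cross.

\begin{lemma}\label{lem:barrier}
Let $L$ be the labels of the closed state in which exactly the particles in $[0,\phi]$ have been dispatched. However the later batches are chosen, $\ell_v(\varphi)\ge L_v-\sigma R^n$ for all $v\in V$ and $\varphi\ge\phi$.
\end{lemma}

\begin{proof}
In a closed state $a_e\ge L_w$, so $\theta_e\ge L_w-\sigma$ for all $e=vw$ by~\eqref{eq:track}. For the gates this gives $T_i(\varphi)\ge L_{s_i}-\sigma$. For $e\in E$ the function $T_e$ is nondecreasing and $R$-Lipschitz by Lemma~\ref{lem:exit}. A particle that enters $e$ no earlier than $L_v-\Delta$ thus exits no earlier than $L_w-\sigma-R\Delta$. A path from $s$ has at most $n$ arcs, and $\sigma(1+R+\dots+R^{n-1})\le\sigma R^n$.
\end{proof}

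\subparagraph{Choosing the batches.}
From now on let $\eps,\eta\in(0,1]$. Set
\begin{equation}\label{eq:K}
K:=1+\lceil2n/\eps\rceil\cdot\lceil\log_2(1+2\Lambda/\eta)\rceil,
\end{equation}
and let $J$ be minimal with $\xi\le\eps\eta/(8KR^n)$. Given a closed state with labels $L$, let $L^h$ be the labels after a batch of size $h$, and measure their growth by
\[
\rho(h):=\max_{v\in V}\frac{L^h_v-L_v}{L_v+\eta/2}.
\]
We want $\rho(h)\le\eps$ for accuracy and $\rho(h)\ge\eps/2$ for progress. We do not know whether $\rho$ is monotone, but it is continuous up to rounding. There is a number $C$ of polynomial encoding length, independent of $\zeta$, with $\|L^h-L^{h'}\|_\infty\le C(|h-h'|+\zeta)$. [See Lemma~\ref{lem:lip} in \ref{ap:lip}.] We take $\zeta:=\Phi2^{-J'}$, where $J'\ge0$ is the smallest integer with $\zeta\le\min\{\xi/R,\,\eps\eta/(8C)\}$. Then~\eqref{eq:param} holds.

\begin{lemma}\label{lem:size}
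Let the particles in $[0,\phi]$ be dispatched in fewer than $K$ batches, where $\phi$ is a multiple of $\zeta$. With at most $J'+1$ trial batches we find a multiple $h$ of $\zeta$ such that $\rho(h)\le\eps$, and such that $h=\Phi-\phi$ or $\rho(h)\ge\eps/2$.
\end{lemma}

\begin{proof}
If $\rho(\Phi-\phi)\le\eps$ we are done. Otherwise note that $\rho(0)\le2(n+1)\xi/\eta\le\eps$ by Lemma~\ref{lem:batch}. Bisection over the multiples of $\zeta$ yields an $h$ with $\rho(h)\le\eps<\rho(h+\zeta)$. These two values differ by at most $2C\zeta/(\eta/2)\le\eps/2$.
\end{proof}

The algorithm routes batches of these sizes until all particles are dispatched.

\begin{theorem}\label{thm:main}
Let a network with any number of sources and sinks, a finite amount of flow $\Phi$, piecewise constant demands $d$ listed piece by piece, and $\eps,\eta\in(0,1]$ be given by rational numbers in binary. An $(\eps,\eta)$-Nash flow over time with demands $d$, in which particles may wait, can be computed in time $1/\eps$ times a polynomial in the input length.
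\end{theorem}

The output is the list of dispatches, from which the paths and times of any particle can be read off. A particle is served no later than the closed state after its batch, and by Lemma~\ref{lem:barrier} it cannot be much faster than the closed state before its batch. [Proof in \ref{ap:main}.]

If all sinks have positive distance from $s$, we can take $\eta$ to be at most $\eps$ times the least such distance. Then every arrival time at a sink is within a factor $1+2\eps$ of the best response. Alternatively, $\eps=\eta/\Lambda$ gives the purely additive error $2\eta$ in time $\Lambda/\eta$ times a polynomial.

\subparagraph{Exact equilibria.}
Lemmas~\ref{lem:plan} to~\ref{lem:batch} hold for real data and measurable demands. When the batches shrink, the waiting times disappear.

\begin{theorem}\label{thm:exact}
Suppose that every directed cycle has positive transit time. For $\Phi=\infty$ and every measurable $d$ there is a Nash flow over time with demands $d$. Its earliest arrival times are a locally uniform limit of the labels produced by batches of vanishing size.
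\end{theorem}

[Proof in \ref{ap:exact}.] If $d$ is constant and every node can reach a sink of positive demand, this flow is a Nash flow over time with demands in the sense of~\cite{SS18}, as we note at the end of the proof.

\section{Acyclic Networks without Waiting}\label{sec:acyclic}

In this section $G$ is acyclic and has a single sink $t$, which every node can reach. We build a wait-free schedule by merging streams of flow on demand, with a buffer of size $g$ on every arc.

Each node $v\in V$ has a clock $L_v$, initially $0$, and the inflow of the arcs leaving $v$ is fixed up to time $L_v$. For $e=vw\in E$ this determines $T_e(L_v)$ and the outflow of $e$ up to that time. We maintain
\begin{equation}\label{eq:clock}
L_w\le T_e(L_v)\qquad\text{for all }e=vw\in E,
\end{equation}
and call $e$ \emph{tight} in the case of equality. To \emph{run} $v$ means to increase $L_v$ continuously and forward the flow that arrives at $v$ at time $L_v$. If $v=s_i$, this includes flow from the gate at rate $r_i$, which is made up of the next particles in order of priority. So far, the particles up to $\psi:=\sum_i r_iL_{s_i}$ have been admitted.

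The procedure $\textsc{Pull}(e)$ for $e=vw\in E$ repeats the following until it has put $g$ units on $e$. If some arc $e'\in E$ entering $v$ is tight, it calls $\textsc{Pull}(e')$. Otherwise it runs $v$, forwarding everything to $e$, until such an arc becomes tight or the $g$ units are reached. The main loop does the same at $t$, but absorbs the arriving flow and has no limit. Everything stops as soon as $\psi=\Phi$. The gates then close, and each node other than $t$ forwards all later arrivals along one fixed arc.

\begin{theorem}\label{thm:acyclic}
Let $G$ be acyclic, with any number of sources and a single sink $t$ that every node can reach. Let the network, the finite amount $\Phi$, and $\eps,\eta\in(0,1]$ be given by rational numbers in binary. In time polynomial in the input length and $1/\eps$ one can compute a wait-free schedule in which all particles $\phi$ outside a set of measure at most $\eps\Phi$ reach $t$ by time $(1+\eps)\ell_t(\phi)+\eta$.
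\end{theorem}

By~\eqref{eq:clock}, no particle that is admitted later can beat the clock of $t$, and at any moment all but $mg$ units of the admitted flow have arrived by that time. [Proof in \ref{ap:acyclic}.]

\section{Conclusion and Outlook}

Approximate multi-terminal Nash flows over time with waiting can be computed in polynomial time, although exact ones may have infinitely many phases. Our main algorithm needs waiting to know exactly how much room a dispatch consumes. Without waiting we handle only acyclic networks with one sink, and only up to a small exceptional set of particles. Whether a wait-free schedule with a guarantee for all particles can be found in polynomial time remains open. We also do not know whether the dependence on $1/\eps$ can be made polylogarithmic, or whether one polynomial-size description can cover an infinite amount of flow.

\begin{thebibliography}{99}
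\bibitem{Aka01} T.~Akamatsu. An efficient algorithm for dynamic traffic equilibrium assignment with queues. \emph{Transportation Science}, 35:389--404, 2001.
\bibitem{CCCW17} Z.~Cao, B.~Chen, X.~Chen, and C.~Wang. A network game of dynamic traffic. In \emph{Proceedings of EC}, 2017. arXiv:1705.01784.
\bibitem{CCC26} R.~Cominetti, J.~Correa, A.~Cristi, N.~Olver, T.~Oosterwijk, and L.~Vargas Koch. Computing thin flows in dynamic equilibria via linear exchange markets. arXiv:2612.24912, 2026.
\bibitem{CCL15} R.~Cominetti, J.~Correa, and O.~Larr\'e. Dynamic equilibria in fluid queueing networks. \emph{Operations Research}, 63:21--34, 2015.
\bibitem{CCO22} R.~Cominetti, J.~Correa, and N.~Olver. Long-term behavior of dynamic equilibria in fluid queuing networks. \emph{Operations Research}, 70:516--526, 2022.
\bibitem{DM15} R.~Duan and K.~Mehlhorn. A combinatorial polynomial algorithm for the linear Arrow--Debreu market. \emph{Information and Computation}, 243:112--132, 2015.
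\bibitem{EK72} J.~Edmonds and R.~M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. \emph{Journal of the ACM}, 19:248--264, 1972.
\bibitem{FS07} L.~Fleischer and M.~Skutella. Quickest flows over time. \emph{SIAM Journal on Computing}, 36:1600--1630, 2007.
\bibitem{FF58} L.~R. Ford and D.~R. Fulkerson. Constructing maximal dynamic flows from static flows. \emph{Operations Research}, 6:419--433, 1958.
\bibitem{HT00} B.~Hoppe and \'E.~Tardos. The quickest transshipment problem. \emph{Mathematics of Operations Research}, 25:36--62, 2000.
\bibitem{Kaiser22} M.~Kaiser. Computation of dynamic equilibria in series-parallel networks. \emph{Mathematics of Operations Research}, 47:50--71, 2022.
\bibitem{KS11} R.~Koch and M.~Skutella. Nash equilibria and the price of anarchy for flows over time. \emph{Theory of Computing Systems}, 49:71--97, 2011.
\bibitem{KTK80} M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Computational Mathematics and Mathematical Physics}, 20(5):223--228, 1980.
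\bibitem{MOY26} L.~Mocq, N.~Olver, and Y.~Yang. Zeno behavior in Nash flows over time. Manuscript, 2026. Cited after~\cite{CCC26}.
\bibitem{OSV23} N.~Olver, L.~Sering, and L.~Vargas Koch. Convergence of approximate and packet routing equilibria to Nash flows over time. In \emph{Proceedings of FOCS}, 2023. arXiv:2402.04935.
\bibitem{OSV26} N.~Olver, L.~Sering, and L.~Vargas Koch. Continuity, uniqueness, and long-term behavior of Nash flows over time. \emph{Operations Research}, 74:1748--1769, 2026.
\bibitem{SS18} L.~Sering and M.~Skutella. Multi-source multi-sink Nash flows over time. In \emph{Proceedings of ATMOS}, 2018. arXiv:1807.01098.
\end{thebibliography}

\appendix

\section{Additional Lemmas}

\subsection{Exit times}\label{ap:exit}

\begin{lemma}\label{lem:exit}
Let $e\in E$.
\begin{enumerate}
\item $T_e$ is nondecreasing, $T_e(\theta)$ depends only on the inflow up to time $\theta$, and $\theta+\tau_e\le T_e(\theta)\le\theta+\tau_e+\Phi$.
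\item If the inflow rate is at most $R$, then $T_e$ is $R$-Lipschitz.
\item If $y\ge0$ units enter at rate $R$ from time $\theta$ on, and nothing else enters until $\theta'\ge\theta+y/R$, then $T_e(\theta')=\max\{T_e(\theta)+y/\nu_e,\ \theta'+\tau_e\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\theta\le\theta'$, splitting the maximum in~\eqref{eq:exit} at $\theta$ gives
\[
T_e(\theta')=\max\Big\{T_e(\theta)+\frac{F_e^+(\theta')-F_e^+(\theta)}{\nu_e},\ \ \tau_e+\max_{\theta\le\vartheta\le\theta'}\Big(\vartheta+\frac{F_e^+(\theta')-F_e^+(\vartheta)}{\nu_e}\Big)\Big\}.
\]
This shows monotonicity, and the rest of (i) is immediate from~\eqref{eq:exit} and $\nu_e\ge1$. In (ii), both terms are at most $T_e(\theta)+R(\theta'-\theta)$. In (iii) we have $R\ge\nu_e$, so the inner expression first decreases and then increases in $\vartheta$. Its maximum is attained at $\theta$ or $\theta'$, and the value at $\theta$ is dominated by the first term.
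\end{proof}

\subsection{Bounds on rooms and labels}\label{ap:room}

\begin{lemma}\label{lem:room}
Consider a state $(L,c,b)$ reached by admissible operations.
\begin{enumerate}
\item Let $0\le\hat u\le u$ satisfy $\hat u(\delta^-(v))\le\hat u(\delta^+(v))+b_v$ for all $v\in V$. Then $\hat u_e\le b(V)$ for all $e\in\exE$.
\item If $L_w\le a_e+\Phi+1$ for all $e=vw$, then all labels are at most $\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $e=vw$ with $\hat u_e>0$ and $U:=\{z\in V\mid L_z\ge L_w\}$. Labels strictly increase along arcs with positive room, so $e$ enters $U$ and no such arc leaves $U$. Summing the hypothesis over $U$ gives $\hat u_e\le b(U)$.

(ii) By~\eqref{eq:track} and Lemma~\ref{lem:exit}(i), $a_e\le\theta_e+1\le L_v+\tau_e+\Phi+1$. This also holds for gates. Hence $L_w\le L_v+\tau_e+2\Phi+2$, and every node is reached from $s$ by at most $n$ arcs.
\end{proof}

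\subsection{Dependence on the batch size}\label{ap:lip}

\begin{lemma}\label{lem:lip}
For rational data and $K,J$ as in Section~\ref{sec:demands}, one can compute a number $C$ of polynomial encoding length, independent of $\zeta$, such that any two batches of sizes $h,h'$ from the same closed state satisfy $\|L^h-L^{h'}\|_\infty\le C(|h-h'|+\zeta)$.
\end{lemma}

\begin{proof}
The two runs perform the same sequence of steps with the same parameters. Let $D$ be the maximum-norm distance of their states $(L,c,b)$ before a step, and mark the quantities of the second run by primes. Initially $D\le|h-h'|$.

\emph{A round.} For every fixed argument, $A_e$ differs by at most $2\nu_eD$ between the runs and $B_e$ by at most $4\nu_eD$. So $|\Gamma_v-\Gamma'_v|\le7ND$. By~\eqref{eq:round} we have $\Gamma(p)\cdot(p-p')\le0\le\Gamma'(p')\cdot(p-p')$. Strong convexity gives
\[
\mu\|p-p'\|_2^2\le(\Gamma(p)-\Gamma(p'))\cdot(p-p')\le(\Gamma'(p')-\Gamma(p'))\cdot(p-p').
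\]
Hence $\|p-p'\|_\infty\le7nND/\mu$. Rounding adds at most $\zeta$.

\emph{The dispatch of a stage.} Rooms differ by at most $2\nu_eD$. The fractions in~\eqref{eq:push} lie in $[0,1]$ and have denominators at least $\gamma$, so they differ by at most $5ND/\gamma$. Write~\eqref{eq:push} as $x^*=x^0+Qx^*$, where $x^0$ holds the rooms of the gates. The matrix $Q$ is nonnegative with column sums at most $1$, and $Q^n=0$ because the arcs with positive room are acyclic. Thus $\|(I-Q)^{-1}\|_1\le n$. From
\[
x^*-x^{*\prime}=(I-Q)^{-1}\big(x^0-x^{0\prime}+(Q-Q')x^{*\prime}\big),
\]
$\|x^{*\prime}\|_1\le mH$, and $H/\gamma=16n$ we get $\|x^*-x^{*\prime}\|_1\le n(2N+80nm^2N)D$. Whichever path decomposition is used, rounding changes each arc flow by at most $2m\zeta$. The new state is an $O(m)$-Lipschitz function of the old state and $x$.

\emph{The closing step.} The final labels are $\xi$ plus the earliest arrival times computed in this step. The latter are minima over paths of $1$-Lipschitz functions of $c$, so they differ by at most $D$.

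We have $1/\mu\le16n(\Lambda+1)/\xi$ in every stage. Hence each round and each dispatch multiplies $D+\zeta$ by at most an explicit number $C_0$ of polynomial encoding length. Take $C:=C_0^{(16m+1)J}$, and note that $J$ is polynomial in the input length.
\end{proof}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:plan}}\label{ap:plan}

\begin{proof}
Let $e=vw$, and consider a dispatch of $x$ that ends with labels $L'$. A raise is the special case $x=0$, as far as $a_e$ and $\theta_e$ are concerned. If $x_e>0$, then $a_e+x_e/\nu_e\le L_w$, so this value becomes the new $c_e$. If $x_e=0$, the new $c_e$ lies between the old $c_e$ and $a_e$. In both cases
\begin{equation}\label{eq:update}
a_e\quad\text{becomes}\quad\max\{a_e+x_e/\nu_e,\ L'_v+\tau_e\}.
\end{equation}

On each path of the dispatch, the position $\lambda$ is uniformly distributed. So flow enters $e\in E$ at rate $R$ during $[L_v,L_v+x_e/R]$. Since $x_e\le x(\delta^-(v))$, this interval ends by time $L'_v$. The intervals of different dispatches therefore do not overlap, and later operations do not affect $T_e(L'_v)$. By Lemma~\ref{lem:exit}(iii), $\theta_e$ follows the rule~\eqref{eq:update} too. A gate is passed at full rate during $[\theta_e,\theta_e+x_e/\nu_e]$, so it obeys the same rule, with $L'_s+\tau_e=0$.

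A reset leaves $\theta_e$ unchanged and replaces $a_e$ by $\max\{a_e,L_w\}\le a_e+2\xi$. In the initial state, $\theta_e=a_e=L_v+\tau_e$. The rule~\eqref{eq:update} is monotone and $1$-Lipschitz, so~\eqref{eq:track} follows by induction.

Finally, if $x_e>0$, the flow of the dispatch has left $e$ by time $\theta_e+x_e/\nu_e\le a_e+x_e/\nu_e\le L_w$. It enters its next arc between $L_w$ and $L'_w$. This proves feasibility and the bound on the times.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stage}}\label{ap:stage}

\begin{proof}
By~\eqref{eq:param} we have $N\zeta\le\gamma/2$ and $\zeta\le1$.

\subparagraph{The rounds keep the state $\frac32\gamma$-safe.}
Suppose this holds before a round. Then all rooms are at most $H$ by Lemma~\ref{lem:room}(i). For increments $q\ge0$ and $e=vw$ let
\[
\hat u_e(q):=\min\big\{\kappa_e(L_w+q_w),\ \nu_e(L_w+q_w-L_v-q_v-\tau_e)^+\big\}.
\]
Since $c_e\le L_w$, this is the minimum of $2H$ and the room after raising by $q$. In particular $\hat u(0)=u$. Moreover,
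\begin{equation}\label{eq:sandwich}
A_e(q)\le\hat u_e(q)\le A_e(q)+B_e(q).
\end{equation}
Let $p$ solve~\eqref{eq:round} and let $\tilde p$ be its rounding. Passing from $p$ to $\tilde p$ changes $\hat u_e$ and $B_e$ by at most $\nu_e\zeta$ each.

If $\tilde p_v>0$, then $\Gamma_v(p)=0$. By~\eqref{eq:sandwich}, $\hat u(\delta^-(v))\le\hat u(\delta^+(v))+b_v-2\gamma$ holds at $p$. At $\tilde p$ it holds with $2\gamma-N\zeta\ge\frac32\gamma$ in place of $2\gamma$. If $\tilde p_v=0$, then $\hat u$ does not grow on $\delta^-(v)$ and does not shrink on $\delta^+(v)$, so the condition at $v$ persists. Thus $\hat u(\tilde p)$ satisfies the inequalities of $\frac32\gamma$-safety. By Lemma~\ref{lem:room}(i) its entries are at most $H$. The truncation at $2H$ is therefore inactive, and $\hat u(\tilde p)$ is the vector of the new rooms.

\subparagraph{The gates gain enough room.}
After each round the rooms are at most $\Phi$, so the labels are at most $\Lambda$ by Lemma~\ref{lem:room}(ii). Hence $p_v\le\Lambda+1$ and $\mu\,p(V)\le n\gamma=H/16$. When we sum $\Gamma_v(p)\ge0$ over $V$, the terms $A_e$ with $e\in E$ cancel. With~\eqref{eq:sandwich} we obtain
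\[
\sum_{e\in\delta^+(s)}\hat u_e(\tilde p)\ \ge\ b(V)-\sum_{e\in\exE}B_e(\tilde p)-2n\gamma-\mu\,p(V)-2N\zeta\ \ge\ b(V)-\sum_{e\in\exE}B_e(\tilde p)-\frac H4 .
\]
The vector $c$ does not change during the rounds, and $B_e(\tilde p)$ is the increase of $\kappa_e(L_w)\in[0,2H]$. So in one of the $16m$ rounds, $\sum_eB_e(\tilde p)\le2mH/(16m)=H/8$. Raising never reduces the room of a gate. After the last round we therefore have $u(\delta^+(s))\ge b(V)-\frac38H$.

\subparagraph{The dispatch.}
We show $x^*\le u$ by induction in the order of the labels. If $y:=x^*(\delta^-(v))$ is positive, then $y\le\rin(v)\le\rout(v)-\frac32\gamma$. The denominator in~\eqref{eq:push} is then $\rout(v)$. So $x^*_e\le u_e$ on $\delta^+(v)$, and the excess at $v$ is $b_v\,y/\rout(v)\in[0,b_v]$. Rounding down path values preserves these bounds, so $x$ is admissible. It loses at most $2m\zeta\le2N\zeta\le H/16$ of the value $u(\delta^+(s))$. The remaining demand is thus at most $\frac38H+\frac1{16}H\le H/2$.

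It remains to check safety. Let $y_v:=x(\delta^-(v))\le H$. The update of $c$ and $b$ lowers both $\rin(v)$ and $\rout(v)$ by $y_v$. If $y_v=0$, then $L_v$ is not raised, and raising other labels cannot hurt $v$. If $y_v>0$, then $\rin(v)\le\rout(v)-\frac32\gamma$ holds before the update, and hence after it. All labels then grow by amounts in $[0,H/R]$, which changes each room $u_e$ by at most $\nu_eH/R$. As $NH/R=\gamma/2$, we end with $\rin(v)\le\rout(v)-\gamma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:batch}}\label{ap:batch}

\begin{proof}
At the start all rooms vanish, so the state is $g$-safe for every $g$, and $b(V)=h\le\Phi$. Halving $H$ halves $\gamma$, so Lemma~\ref{lem:stage} applies to all $J$ stages. Afterwards $b(V)\le\xi$, and Lemma~\ref{lem:room}(i) gives $L_w\le a_e+\xi$ for all $e=vw$.

In the closing step we have $L'\ge L$ by induction along the arborescence, because its arcs satisfy $L'_w=\max\{c_e,L'_v+\tau_e\}+\xi\ge a_e+\xi\ge L_w$. After the raise to $L'$, the inequality $L_w\le a_e+\xi$ holds for all arcs, with equality on the arborescence. The arcs of the arborescence thus have room at least $\xi$, and the dispatch is admissible. Afterwards $L_w\le a_e+2\xi$, so the reset is allowed and Lemma~\ref{lem:room}(ii) bounds the labels. The arborescence still satisfies $L_v+\tau_e\le L_w$, so the new state is closed.

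Now let $h=0$. In every round $A_e(0)=B_e(0)=0$ and $\Gamma_v(0)=2\gamma>0$, so $p=0$. The stages dispatch nothing and leave the state unchanged. On the arborescence of the old closed state, $L'_w\le\max\{L_w,L'_v+\tau_e\}+\xi\le L_w+(L'_v-L_v)+\xi$. Hence $L'\le L+n\xi$, and the dispatch adds another $\xi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ap:main}

\begin{proof}
\emph{Number of batches.} During the first $K$ batches all previous lemmas apply, so each $L_v+\eta/2$ stays in $[\eta/2,\Lambda+\eta/2]$. By Lemma~\ref{lem:size}, every batch that does not exhaust the particles multiplies one of these $n$ nondecreasing numbers by at least $1+\eps/2\ge2^{\eps/2}$. By~\eqref{eq:K} this happens at most $K-1$ times. So all particles are dispatched within $K$ batches, and by Lemma~\ref{lem:plan} we obtain a schedule with demands $d$.

\emph{Guarantee.} Let $\phi$ belong to a batch that leads from labels $L$ to labels $L^h$. By Lemma~\ref{lem:plan}, each part of $\phi$ is done with each node $v$ of its path by time $L^h_v$. The choice of $\xi$ gives $\sigma R^n\le\eta/4$. With $\rho(h)\le\eps$ and Lemma~\ref{lem:barrier} we get
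\[
L^h_v\le(1+\eps)L_v+\frac{\eps\eta}2\le(1+\eps)\Big(\ell_v(\phi)+\frac\eta4\Big)+\frac\eta2\le(1+\eps)\ell_v(\phi)+\eta .
\]

\emph{Running time.} The numbers $J$, $J'$, and $\eps K$ are bounded by polynomials in the input length. Including trials, there are $O(K(J'+1))$ batches of $O(m(J+1))$ steps each.

Let $D_0$ be a common denominator of $\zeta$, $\xi$, the transit times, and the breakpoints of $d$. Let $D_1$ be a common denominator of the values of $d$. By induction, $b$ and all dispatched flows are multiples of $1/(D_0D_1)$, and $L$ and $c$ are multiples of $1/(D_0D_1R\prod_e\nu_e)$. These numbers are at most $\Lambda$, so every state has polynomial encoding length.

A round minimizes, over $p\ge0$, a sum of convex functions of single linear forms in $p$, each with at most three quadratic pieces. Writing each form as a sum of one variable per piece turns this into a convex quadratic program with rational data. Such a program can be solved exactly in polynomial time~\cite{KTK80}. The remaining steps are the linear system~\eqref{eq:push}, path decompositions, and Dijkstra's algorithm.
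\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{ap:exact}

\begin{proof}
For $k=1,2,\dots$ we route the particles in $[0,k]$ in $K=k^2$ batches of size $h=1/k$. We use $\zeta=0$ and choose $J$ so large that $\sigma\le1/k$. Then $\xi\le h$.

\subparagraph{Passing to the limit.}
Consider two consecutive closed states, the later one marked by primes, and let $x$ be the total flow dispatched between them. Then $x_e\le h$. By~\eqref{eq:update} and the rule for resets, every $e=vw$ satisfies
\begin{equation}\label{eq:step}
a_e+x_e/\nu_e\ \le\ a'_e\ \le\ \max\{a_e,\,L'_v+\tau_e\}+x_e/\nu_e+2\xi .
\end{equation}
Moreover, $x_e>0$ implies $L'_w\ge L_v+\tau_e$. On the arborescence of the earlier state, $a_e=L_w\ge L_v+\tau_e$. There \eqref{eq:step} gives $L'_w-L_w\le L'_v-L_v+3h$, and so $\|L'-L\|_\infty\le3nh$.

We view the labels and the cumulative dispatched flows as functions of the particle by interpolating linearly between closed states. They are Lipschitz, uniformly in $k$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to nondecreasing Lipschitz functions $\lambda_v$ and $x_e$ on $[0,\infty)$, where $\lambda_s=0$. From now on primes denote derivatives. Put $\alpha_e:=\max\{\lambda_w,\lambda_v+\tau_e\}$. The limit has the following properties.
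\begin{enumerate}
\item $x(\phi)$ is a static flow from $s$ with excess $\int_0^\phi d_v$ at $v\in V$.
\item $\alpha_e-x_e/\nu_e$ is nondecreasing, and it is constant on every interval on which $\lambda_w>\lambda_v+\tau_e$. Also $\alpha_e(0)=\lambda_v(0)+\tau_e$.
\item $x_e$ is constant on every interval on which $\lambda_w<\lambda_v+\tau_e$.
\item For every $\phi$, some spanning arborescence satisfies $\lambda_v(\phi)+\tau_e\le\lambda_w(\phi)$.
\item $x_e=r_i\lambda_{s_i}$ for each gate $e=ss_i$.
\end{enumerate}
For (ii), note that on a compact interval with $\lambda_w>\lambda_v+\tau_e$ and for large $k$, the maximum in~\eqref{eq:step} is $a_e$. The error terms add up to at most $\sigma\to0$. Property (iv) holds because there are only finitely many arborescences, and (v) follows from~\eqref{eq:track}.

\subparagraph{The schedule.}
For almost all $\phi$, the derivative $x'(\phi)$ is a static flow with excesses $d(\phi)$. By (iii) it uses only arcs with $\lambda_w\ge\lambda_v+\tau_e$, so it is acyclic. We split $\phi$ over paths by dividing the flow at every node in proportion to $x'(\phi)$ and $d(\phi)$. Its parts pass gate $ss_i$ at time $\lambda_{s_i}(\phi)$ and enter $e=vw\in E$ at time $\lambda_v(\phi)$. By (v), the gates are passed at full rate in order of priority, and $T_i=\lambda_{s_i}$.

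Almost everywhere on the set where $x'_e>0$, we have $\alpha_e=\lambda_w$ and hence $\alpha'_e=\lambda'_w$. So $x'_e\le\nu_e\lambda'_w$ almost everywhere by (ii). For an arc $e$ leaving $v\in V$ this gives $x'_e\le x'(\delta^-(v))\le N\lambda'_v$. Thus the inflow rate of $e$ is at most $N$, and $F_e^+(\lambda_v(\phi))=x_e(\phi)$. Now~\eqref{eq:exit} yields
\[
T_e(\lambda_v(\phi))=\max_{0\le\varphi\le\phi}\Big(\lambda_v(\varphi)+\tau_e+\frac{x_e(\phi)-x_e(\varphi)}{\nu_e}\Big)=\alpha_e(\phi).
\]
Indeed, by (ii) each term is at most $\alpha_e(\phi)$, with equality for the largest $\varphi\le\phi$ that has $\alpha_e(\varphi)=\lambda_v(\varphi)+\tau_e$.

Hence $T_e(\lambda_v)\ge\lambda_w$ for all $e\in E$. Equality holds on the arborescence from (iv) and on the arcs that $\phi$ uses. It follows that $\ell_v=\lambda_v$ for all $v\in V$, that the schedule is feasible and wait-free, and that it is a $(0,0)$-Nash flow.

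\subparagraph{Constant demands.}
Let $d$ be constant, and let every node reach a sink of positive demand. At such a sink, $d_t\phi\le N\ell_t(\phi)$, so $\ell_t$ is unbounded. If some $\ell_v$ were bounded, then for each $e=vw$ also $x_e$ and $\ell_w\le T_e(\ell_v)$ would be bounded, and this would propagate to such a sink. So all $\ell_{s_i}$ are unbounded, and the sources emit flow forever, as required in~\cite{SS18}. The two Nash conditions of~\cite{SS18} say that $\ell_{s_i}=T_i$ and that only arcs with $T_e(\ell_v)=\ell_w$ are used, which we have shown. Grouping the parts by destination gives the required decomposition into sub-flows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:acyclic}}\label{ap:acyclic}

\begin{proof}
Take $K$ from~\eqref{eq:K}, and set $M:=\lceil2K/\eps\rceil$ and $g:=\eps\Phi/(2mM)$. The \emph{backlog} of $e=vw\in E$ is $F_e^+(L_v)-F_e^-(L_w)$. It is zero when $e$ is tight. Flow enters $e$ only during $\textsc{Pull}(e)$, which is called only for tight $e$. So no backlog exceeds $g$ before the procedure stops.

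\subparagraph{Termination.}
Since $G$ is acyclic, the clock of $w$ does not move during $\textsc{Pull}(e)$. After a completed call, $e$ has backlog $g$ and is not tight. Every run ends, because the node is a source or has an entering arc in $E$. Each arc carries at most $\Phi$ units, so at most $m\Phi/g$ calls are completed, and at most $n$ are open at any time. Every run is followed by the start or the end of a call, or by the final stop. Hence there are polynomially many runs. The resulting schedule is wait-free by construction, and all flow reaches $t$.

\subparagraph{Guarantee.}
Consider a moment at which $\psi=y$. Then $T_i(y)=L_{s_i}$ for all $i$, so~\eqref{eq:clock} and the monotonicity of the exit times give $\ell_t(y)\ge L_t$. The flow absorbed so far equals $y$ minus the sum of the backlogs. Thus all but $mg$ units of the particles in $[0,y]$ reach $t$ by time $\ell_t(y)$.

We apply this to $y_k:=k\Phi/M$ for $k=1,\dots,M$. Outside a set of measure $Mmg=\eps\Phi/2$, every particle in a block $(y_{k-1},y_k]$ arrives by time $\ell_t(y_k)$. Call the block \emph{bad} if $\ell_t(y_k)+\eta/2>(1+\eps)(\ell_t(y_{k-1})+\eta/2)$. As $\ell_t$ is nondecreasing and at most $\Lambda$, there are at most $K$ bad blocks, of total measure at most $\eps\Phi/2$. For $\phi$ in any other block, $\ell_t(y_k)\le(1+\eps)\ell_t(\phi)+\eta$.

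\subparagraph{Encoding length.}
All flow rates are piecewise constant, with integer values of at most $N$. The outflow rate of an arc has no more jumps than its inflow rate. To see this, consider a maximal interval in which a queue is present. The inflow rate jumps at its start and at least once in its interior, whereas the outflow rate can jump only at its two ends. Outside such intervals, the two rates agree up to the shift by $\tau_e$.

Let $j_e$ be the number of jumps of the inflow rate of $e\in E$, and let node $v\ne t$ change the arc it feeds $k_v$ times. Then the sum of $j_e$ over the arcs leaving $v$ exceeds the sum over the arcs of $E$ entering $v$ by at most $2k_v+2$. Summing over an initial segment of a topological order shows $j_e\le2n+2\sum_vk_v$, which is polynomial. The same argument applies to the partial flow at any moment.

The algorithm therefore computes polynomially many points in time. Each arises from an integer combination of earlier points, transit times, $g$, and $\Phi$ by one division by an integer of at most $N$. A common denominator thus grows by a factor of at most $N$ per point, and all numbers have polynomial encoding length.
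\end{proof}

\end{document}
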